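\documentclass[aps,pra,floatfix]{revtex4}

\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\em Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Continuous Strategy Replicator Dynamics Selects the Nucleolus\\ in Flat Concave Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When a game has a continuum of equilibria, a convergence theorem does not say which of them learning agents adopt, or how long this takes. We answer both questions for the replicator equations of Boltzmann $Q$--learning, with actions in intervals and Lipschitz initial $Q$--functions. We treat $N$--player games with a concave potential that is flat, meaning that it is invariant under translations along its set of maximizers, and that no agent can move within this set alone. Every concave polynomial that depends on all the actions is flat. As the temperature $T$ vanishes, the unique steady state concentrates at the nucleolus of the set of maximizers: the point that lexicographically maximizes the losses from unilateral deviations to extreme actions. Moreover, learning carries out the Maschler--Peleg--Shapley construction of the nucleolus on a logarithmic clock. The set of outcomes that are possible at time $e^{\tau/T}$ converges to the polytope of that construction at level $\tau$. This gives the exact exponent of the worst--case learning time. For quadratic potentials we also find the limiting path from any equilibrium. In an estate division game with symmetric losses and equal temperatures, the selected outcome is the Talmud rule.
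\end{abstract}

\maketitle

\section{Introduction}

Independent learners often influence each other only through a few aggregates, such as the total load on a resource or the total contribution to a project. Equilibrium conditions then fix the aggregates and leave their division among the agents open. The game has a continuum of equilibria, and the agents may care a great deal about which one is played. To predict the outcome of learning in such a game, one needs a selection principle and the time scale on which it acts.

Galstyan~\cite{Galstyan} derived the replicator equations for $Q$--learning with continuous strategies, and met this problem in the two--player game with common payoff $-(x+y-2a)^2$. He found that exploration singles out the symmetric equilibrium. The other equilibria survive as metastable states, whose lifetime diverges as the temperature $T=1/\beta$ goes to zero. The rate of divergence was not determined, and the symmetry of the example hides the principle behind the selection. Existence and uniqueness of steady states, and games with many agents, were left as open directions.

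Here we solve the selection problem for any number of agents, in games with a concave potential that is flat in the sense of Section~\ref{sec:flat}. No smoothness is needed. Throughout, we study the deterministic replicator equations, started from Lipschitz $Q$--functions. The usual entropic argument selects nothing in these games, because shifting the strategies along the equilibrium set changes neither payoff nor entropy, except at the ends of the action intervals. The outcome is therefore decided by the exponentially rare use of extreme actions. For each equilibrium, list the $2N$ losses that the agents would suffer by deviating alone to an end of their intervals. We prove that, as $T\to0$, learning selects the maximizer of the potential that makes the smallest loss as large as possible, then the second smallest, and so on. This is the rule that defines the {\em nucleolus} in cooperative game theory~\cite{Schmeidler}.

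The dynamics also reproduces the classical construction of the nucleolus~\cite{MPS}, in which the walls of a polytope are pushed inward until a single point is left. Let $K(\tau)$ be the polytope at level $\tau$. Our main result, Theorem~\ref{th:main}, says that the set of outcomes that are possible at time $e^{\beta\tau}$ converges to $K(\tau)$. Hence the worst--case time to reach the selected equilibrium grows as $e^{\beta\tau_*}$, where $\tau_*$ is the last level of the construction. The potential itself is nearly maximal after a time of order $\beta$. Neither the outcome nor the exponent depends on the learning rates.

As an illustration, let three agents with claims $100$, $200$ and $300$ draw on an estate of $200$. Each takes any amount up to his claim, and each is fined twice the total overdraft. Every exact division is a Nash equilibrium. At a low common temperature, $Q$--learning ends near $(50,75,75)$. This is the division prescribed in the Talmud, which Aumann and Maschler~\cite{AM} identified as a nucleolus.

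Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:model} sets up the model, finds the steady state, and describes the metastable states. Section~\ref{sec:example} applies the results to four families of games, and determines individual trajectories for quadratic payoffs. Section~\ref{sec:discussion} discusses what remains open. One longer stability argument is given in the Appendix.

\section{Background and Related Work}
\label{sec:back}

The description of Boltzmann $Q$--learning by replicator equations with an entropic term goes back to~\cite{Sato,Tuyls}, and was extended to continuous actions in~\cite{Galstyan}. Its steady states are logit equilibria~\cite{MP}. Smoothed best response learning approaches the set of such equilibria in potential games, with finite~\cite{HS} or continuous~\cite{LR,PML} action sets. Exponential rates are known for entropy--regularized zero--sum games~\cite{LMS}. These results do not locate the limit inside a continuum of Nash equilibria. Anderson, Goeree and Holt~\cite{AGH} found the zero--temperature limit of the logit equilibrium in the minimum effort game, and their answer is a special case of ours. Metastability has also been studied for log--linear learning~\cite{Auletta}. That process is a Markov chain whose stationary law gives equal weight to all maximizers of the potential, and it is slowed down by barriers between them. In our setting the dynamics is deterministic and there are no barriers.

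The free energy of the learning dynamics is the objective of mean--field variational inference. For a concave potential it is displacement convex in the sense of McCann~\cite{McCann}. This was used for uniqueness of the minimizer in~\cite{LMY}, and for the convergence of coordinate ascent in~\cite{AL,LZ}. We use the same convexity. The additional step is Lemma~\ref{lem:key}, which converts it into a rate for the replicator dynamics, although this dynamics reweights probability and does not transport it.

The nucleolus is due to Schmeidler~\cite{Schmeidler}, its balancedness criterion to Kohlberg~\cite{Kohlberg}, and its geometric construction to Maschler, Peleg and Shapley~\cite{MPS}. General families of loss functions are treated in~\cite{MPT}. Bargaining protocols have been designed to implement it~\cite{Serrano}, whereas the learning rule studied here makes no reference to it. The closest precedent for our steady state result is the theorem of Cominetti and San Mart\'{\i}n~\cite{CSM}, that the exponential penalty path of a linear program tends to a lexicographic center of the optimal face. In our problem an exponential penalty emerges from exploration. For the dynamics, we borrow the energy approach to slow motion from the theory of phase boundaries~\cite{BK,OR}, and the sweeping process from Moreau~\cite{Moreau}.

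\section{Model}
\label{sec:model}

There are $N\ge2$ agents, and agent $i$ chooses $x_i\in[0,c_i]$. Let $X=\prod_i[0,c_i]$. The payoffs are $f_i(x)=w_i\Phi(x)+g_i(x_{-i})$, where $w_i>0$ and the potential $\Phi:\R^N\to\R$ is concave. The term $g_i$ only adds a constant to the $Q$--function of agent $i$, and $w_i$ can be absorbed in his temperature. So we let every agent receive $\Phi$, and give agent $i$ the inverse temperature $\beta_i=1/T_i=w_i\beta$, where $\beta=1/T\ge1$. With learning rates $\alpha_i>0$, the equations of~\cite{Galstyan} are
\begin{equation}
\frac{\partial Q_i}{\partial t}=\alpha_i(r_i-Q_i),\qquad
p_i(y)=\frac{e^{\beta_iQ_i(y)}}{\int_0^{c_i}e^{\beta_iQ_i}},\qquad
r_i(y)=\int\Phi(y,x_{-i})\prod_{j\ne i}p_j(x_j)\,dx_j .
\label{eq:q}
\end{equation}
We identify the profile $p=(p_1,\dots,p_N)$ with the product measure. We write $\av{\cdot}$ for the average under it, and $m=\av{x}$ for the mean action profile.

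Fix any $M>0$ such that $\Phi$ is $M$--Lipschitz in each variable on $\prod_i[-c_i,2c_i]$. A profile is {\em admissible} if it is generated by $M$--Lipschitz functions $Q_i$. All initial conditions below are admissible, and they may depend on $\beta$. Equation~\ref{eq:q} is a Lipschitz differential equation on a space of continuous functions, so it has a unique global solution. The solution stays admissible, because $Q_i(\cdot,t)$ is a convex combination of $Q_i(\cdot,0)$ and past rewards. The letter $C$ denotes positive constants that do not depend on $\beta$, $t$ or the initial condition. Since $\ln p_i$ is $\beta_iM$--Lipschitz, admissible densities satisfy $p_i\le C\beta$.

Put $\varphi_i=r_i-Q_i-\av{r_i-Q_i}$, $s_i^2=\av{\varphi_i^2}$ and $s^2=\sum_is_i^2$. The function $\varphi_i$ is $2M$--Lipschitz, and $|\varphi_i|\le2Mc_i$. The strategies obey the replicator equations $\partial_tp_i=\alpha_i\beta_i\varphi_ip_i$. The free energy
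\begin{equation}
F(p)=-\av{\Phi}+\sum_iT_i\int p_i\ln p_i
\end{equation}
has first variation $-\varphi_i$ with respect to $p_i$, up to a constant. Therefore
\begin{equation}
\frac{dF}{dt}=-\sum_i\alpha_i\beta_is_i^2\le-\frac{\beta s^2}{C},\qquad
\Bigl|\frac{dm}{dt}\Bigr|\le C\beta s .
\label{eq:diss}
\end{equation}

\subsection{Equilibrium Set and Its Nucleolus}
\label{sec:flat}

Let $K_0$ be the set of maximizers of $\Phi$ on $X$. Its points are Nash equilibria, and for differentiable $\Phi$ there are no other pure equilibria. Let $L$ be the linear span of $K_0-K_0$. We call the game {\em flat} if
\begin{equation}
\Phi(x+v)=\Phi(x)\ \text{ for all }x\in\R^N,\ v\in L,
\quad\text{and $L$ contains no coordinate axis.}
\label{eq:flat}
\end{equation}
Then $K_0$ is a polytope, namely the intersection of $X$ with a translate of $L$.

Flatness holds when $\Phi$ is a linear function plus a strictly concave function of aggregates $Ax$, and the matrix $A$ has no zero column. Indeed, all maximizers then have the same aggregates and the same linear part. It also holds for every concave real analytic $\Phi$ on $\R^N$ that depends on all its variables. To see this, let $x$ and $x+v$ lie in $K_0$. Then $\Phi$ is constant on the segment between them, hence on the whole line. Concavity gives $\Phi((1-\epsilon)z+\epsilon x+\theta v)\ge(1-\epsilon)\Phi(z)+\epsilon\Phi(x)$. Letting $\epsilon\to0$, we get $\Phi(z+\theta v)\ge\Phi(z)$ for all $z$ and $\theta$, which forces equality.

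In a flat game, the loss from a unilateral deviation of size $z$,
\[
\ell_i(z)=w_i\,[\Phi(x)-\Phi(x_i+z,x_{-i})],\qquad x\in K_0,
\]
does not depend on $x$. It is convex, and $\ell_i(0)=0$. By the second part of Equation~\ref{eq:flat}, we have $\ell_i(y-x_i)>0$ for $x\in K_0$ and $y\in[0,c_i]\setminus\{x_i\}$. An {\em extreme action} is a pair $e=(i,b)$ with $b\in\{0,c_i\}$, and its loss at $x\in K_0$ is
\begin{equation}
R_e(x)=\ell_i(b-x_i).
\end{equation}
By the properties just listed, $R_e$ is a strictly increasing function of $|x_i-b|$ on $K_0$.

We now follow~\cite{MPS}. Set $\tau_0=0$. If the polytope $K_k$ is not a point, let $A_k$ be the set of extreme actions $(i,b)$ for which $x_i$ is not constant on $K_k$, and define
\begin{equation}
\lambda_k(x)=\min_{e\in A_k}R_e(x),\qquad
\tau_{k+1}=\max_{K_k}\lambda_k,\qquad
K_{k+1}=\{x\in K_k:\lambda_k(x)=\tau_{k+1}\}.
\label{eq:scheme}
\end{equation}
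A nonconstant $R_e$ exceeds its minimum at any relative interior point of a polytope. This shows that $\tau_{k+1}>\tau_k$, and that some $R_e$ with $e\in A_k$ is constant on $K_{k+1}$. So the procedure ends at a single point $x^*$, at a final level $\tau_*$. The intermediate polytopes are
\begin{equation}
K(\tau)=\{x\in K_k:\lambda_k(x)\ge\tau\}\quad(\tau_k\le\tau\le\tau_{k+1}),\qquad
K(\tau)=\{x^*\}\quad(\tau\ge\tau_*).
\end{equation}
Define the {\em depth} of $x\in K_k\setminus K_{k+1}$ as $\lambda(x)=\lambda_k(x)\in[\tau_k,\tau_{k+1})$, and set $\lambda(x^*)=\infty$. Then $K(\tau)=\{x\in K_0:\lambda(x)\ge\tau\}$.

For $x\in K_k\setminus K_{k+1}$, the losses outside $A_k$ agree at $x$ and $x^*$, while the smallest loss in $A_k$ is larger at $x^*$. Thus $x^*$ is the unique point of $K_0$ at which the increasingly ordered vector of losses is lexicographically largest. We call it the nucleolus of the game.

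\subsection{Steady State Solution}
\label{sec:steady}

We begin with facts that do not need flatness. The admissible profiles form a compact set in the uniform topology, so $F$ has a minimizer $p^*$ among them. Replacing $p_i$ by the Boltzmann response $\hat p_i\propto e^{\beta_ir_i}$ preserves admissibility, and lowers $F$ by $T_i\KL(p_i\|\hat p_i)$, where $\KL$ is the relative entropy. Hence $p_i^*\propto e^{\beta_ir_i^*}$ for all $i$, and $p^*$ is a steady state. Let
\[
\Gamma(p)=F(p)-F(p^*).
\]

To compare two admissible profiles $p$ and $q$, let $y\mapsto y+\xi_i(y)$ be the increasing $C^1$ map of $[0,c_i]$ onto itself that carries $p_i$ to $q_i$. The displacement $\xi_i$ vanishes at both ends. Define
\[
\psi(z)=z-\ln(1+z),\qquad B(x,u)=\Phi(x)+\nabla\Phi(x)\cdot u-\Phi(x+u).
\]
Both are nonnegative, the second for almost every $x$ by concavity. With averages taken under $p$, a change of variables gives
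\[
\int q_i\ln q_i=\int p_i\ln p_i-\av{\ln(1+\xi_i')},\qquad
\int\Phi\,dq=\av{\Phi}+\sum_i\av{\xi_ir_i'}-\av{B(x,\xi(x))}.
\]
Integration by parts gives $T_i\av{\xi_i'}=-\av{\xi_iQ_i'}$. Combining the three identities,
\begin{equation}
F(p)-F(q)=\sum_i\av{\xi_i\varphi_i'-T_i\psi(\xi_i')}-\av{B(x,\xi(x))}.
\label{eq:transport}
\end{equation}
If $p$ is any steady state, then it is admissible and $\varphi_i=0$, so $F(q)>F(p)$ for all $q\ne p$. The steady state is therefore unique.

Equation~\ref{eq:transport} involves $\varphi_i'$, whereas the dissipation in Equation~\ref{eq:diss} controls only $\varphi_i$. Moving the derivative onto $\xi_i$ does not suffice, since $\xi_i'$ can be exponentially large. The next lemma uses the entropic term to absorb it.

\begin{lemma}
\label{lem:key}
Let $p$ be admissible, and let $\xi$ be the displacement from $p$ to $p^*$. Let $v$ be any vector with $v\cdot\nabla\Phi=0$ almost everywhere, for instance $v=0$. Then
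\begin{equation}
\Gamma(p)\le C\sum_i\Bigl[\beta s_i\av{(\xi_i-v_i)^2}^{1/2}+\beta^2s_i^2+|v_i|\bigl(p_i(0)+p_i(c_i)\bigr)\Bigr].
\label{eq:key}
\end{equation}
\end{lemma}

\begin{pf}
Take $q=p^*$ in Equation~\ref{eq:transport} and drop the last term. Integrating $(\xi_i-v_i)\varphi_i'p_i$ by parts, the $i$--th summand becomes
\[
v_i\av{\varphi_i'}-v_i[\varphi_ip_i]_0^{c_i}-\beta_i\av{\varphi_iQ_i'(\xi_i-v_i)}+\av{-\varphi_i\xi_i'-T_i\psi(\xi_i')}.
\]
We have $\sum_iv_i\av{r_i'}=0$ and $\av{Q_i'}=T_i[p_i]_0^{c_i}$. So the first two terms, summed over $i$, are bounded by the boundary terms in Equation~\ref{eq:key}. The third is handled by the Cauchy--Schwarz inequality and $|Q_i'|\le M$.

For the fourth term we split the interval. Where $\beta_i\varphi_i\ge-1/2$,
\[
\sup_{z>-1}\,[-\varphi_iz-T_i\psi(z)]=T_i\psi(\beta_i\varphi_i)\le\beta_i\varphi_i^2,
\]
so this part contributes at most $\beta_is_i^2$. Suppose instead that $\beta_i\varphi_i(y)<-1/2$. By the Lipschitz bounds, we have $|\varphi_i|\ge|\varphi_i(y)|/2$ and $p_i\ge p_i(y)/2$ on an interval of length $\min(T_i/(8M),c_i/2)$ next to $y$. Hence $s_i^2\ge Tp_i(y)\varphi_i(y)^2/C$, and so $p_i(y)|\varphi_i(y)|\le C\beta^2s_i^2$. At such points $-\varphi_i\xi_i'-T_i\psi(\xi_i')\le|\varphi_i|(1+\xi_i')$. Since $1+\xi_i'$ is positive and integrates to $c_i$, this part contributes at most $C\beta^2s_i^2$.
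\end{pf}

\begin{theorem}
\label{th:fast}
For every concave potential, flat or not, the steady state is unique, and every admissible trajectory converges to it uniformly. For all $t>0$,
\begin{equation}
\Gamma(p(t))\le\frac{CN\beta}{t},\qquad
\max_X\Phi-\av{\Phi}\le CN\Bigl(\frac{\beta}{t}+\frac{\ln2\beta}{\beta}\Bigr).
\label{eq:rate}
\end{equation}
Here $C$ depends only on $M$ and on positive upper and lower bounds for the $\alpha_i$, $w_i$ and $c_i$.
\end{theorem}

\begin{pf}
Lemma~\ref{lem:key} with $v=0$ gives $\Gamma\le C(\sqrt N\beta s+\beta^2s^2)$. Also $\Gamma\le CN$ for every admissible profile. Distinguishing the cases $\beta s\le\sqrt N$ and $\beta s>\sqrt N$, we obtain $\Gamma\le C\sqrt N\beta s$. By Equation~\ref{eq:diss}, $d\Gamma/dt\le-\Gamma^2/(CN\beta)$, which integrates to the first bound. Convergence follows from compactness and the uniqueness of the minimizer.

For the second bound, take $x\in K_0$ and the profile generated by $Q_i(y)=-M|y-x_i|$. It shows that $F(p^*)\le-\max_X\Phi+CNT\ln2\beta$. Since $\int p_i\ln p_i\ge-\ln c_i$, every admissible profile satisfies
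\begin{equation}
\max_X\Phi-\av{\Phi}\le\Gamma(p)+CNT\ln2\beta .
\label{eq:payoff}
\end{equation}
\end{pf}

From now on the game is fixed and flat, and all limits are taken as $\beta\to\infty$. We record two consequences of flatness.

First, if $\Gamma(p)\to0$, then every weak limit point of $p$ is a point mass $\delta_x$ with $x\in K_0$. Indeed, by Equation~\ref{eq:payoff} it is a product measure supported in $K_0$. Its support is a product set, which must be a point because $L$ contains no coordinate axis. When $p\to\delta_x$, the rewards $r_i$ converge to $\Phi(\cdot,x_{-i})$ uniformly on $[-c_i,2c_i]$.

Second, suppose that $Q_i\to\Phi(\cdot,x_{-i})$ uniformly up to constants, for some $x\in K_0$. Then Laplace's method gives
\begin{equation}
T\ln p_i(y)\to-\ell_i(y-x_i)\quad\text{uniformly on }[0,c_i].
\label{eq:laplace}
\end{equation}
In particular $p\to\delta_x$, and the extreme action $e$ has density $e^{-\beta(R_e(x)+o(1))}$.

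Next we compute the effect of a shift along the equilibrium set. Let $Q_i$ be $M$--Lipschitz on $[-c_i,2c_i]$, and let $v\in K_0-K_0$. For $0\le\theta\le1$, let $p^\theta$ be the admissible profile generated by the functions $Q_i(\cdot-\theta v_i)$. Then $\partial_\theta p_i^\theta$ equals $-v_i\partial_yp_i^\theta$ plus a multiple of $p_i^\theta$. Hence $dF/d\theta=\sum_iv_i\int\varphi_i^\theta\,\partial_yp_i^\theta$. Integrating by parts as in Lemma~\ref{lem:key}, only boundary terms remain:
\begin{equation}
\frac{d}{d\theta}F(p^\theta)=\sum_iv_i\bigl[(T_i+\varphi_i^\theta)\,p_i^\theta\bigr]_0^{c_i}.
\label{eq:shift}
\end{equation}
At the steady state this says that $\sum_iv_iT_i[p_i^*(c_i)-p_i^*(0)]=0$, a finite--temperature analogue of Kohlberg's balancedness condition. Equation~\ref{eq:shift} also shows that the depth of an equilibrium is the exponent of its excess free energy.

\begin{lemma}
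\label{lem:depth}
Let $x\in K_0$.

(a) If $x\ne x^*$, then all admissible profiles $p\to\delta_x$ satisfy $\liminf T\ln\Gamma(p)\ge-\lambda(x)$.

(b) There are admissible profiles $q\to\delta_x$ with $\limsup T\ln\Gamma(q)\le-\lambda(x)$.
\end{lemma}

\begin{pf}
(a) Let $x\in K_k\setminus K_{k+1}$. Suppose that $\Gamma(p)\le e^{-\beta\tau}$ along a subsequence, with $\tau>\lambda(x)$. Replace $p_1,\dots,p_N$ in turn by their Boltzmann responses. Each step lowers $F$ by at most $\Gamma(p)$. By Pinsker's inequality, it therefore changes the profile by an exponentially small amount in total variation. The resulting profile $\tilde p$ tends to $\delta_x$, and $\Gamma(\tilde p)\le\Gamma(p)$. It is generated by reward functions $Q_i$, defined on $[-c_i,2c_i]$, that are exponentially close to its own rewards $\tilde r_i$. In particular, it satisfies Equation~\ref{eq:laplace}.

Now shift $\tilde p$ along $v=x^*-x$, for $0\le\theta\le T^3$. In this range $p_i^\theta/\tilde p_i=1+O(T^2)$ uniformly, and so $\varphi_i^\theta=O(T^2)$. Equation~\ref{eq:shift} becomes
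\[
\frac{dF}{d\theta}=-\sum_{e=(i,b)}n_e\,T_i\,\tilde p_i(b)\,(1+O(T))=-\sum_en_e\,e^{-\beta(R_e(x)+o(1))},
\]
where $n_e=|x_i^*-b|-|x_i-b|$. We have $n_e=0$ outside $A_k$. For $e\in A_k$ we have $R_e(x^*)\ge\tau_{k+1}>\lambda(x)$. So $n_e>0$ for those $e\in A_k$ with $R_e(x)=\lambda(x)$, while $n_e<0$ is possible only if $R_e(x)>\tau_{k+1}$. It follows that $dF/d\theta\le-e^{-\beta(\lambda(x)+o(1))}$. Thus $\Gamma(\tilde p)\ge T^3e^{-\beta(\lambda(x)+o(1))}$, a contradiction.

(b) The proof of (a) applies along any subsequence. Since $\Gamma(p^*)=0$, it shows that $p^*\to\delta_{x^*}$. This settles the case $x=x^*$. For $x\in K_k\setminus K_{k+1}$, shift $p^*$ along $v=x-x^*$, using $Q_i=r_i^*$. By translation invariance, $p^\theta$ satisfies Equation~\ref{eq:laplace} at the point $x^*+\theta v$, uniformly in $\theta\in[0,1]$. Only extreme actions in $A_k$ contribute to Equation~\ref{eq:shift}, and for these $R_e(x^*+\theta v)\ge\lambda(x)$. Hence $|dF/d\theta|\le e^{-\beta(\lambda(x)-o(1))}$, and we can take $q=p^1$.
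\end{pf}

The first step in the proof of (b), together with Theorem~\ref{th:fast}, gives the selection principle.

\begin{theorem}
\label{th:select}
In a flat concave potential game, for all learning rates and all admissible initial conditions,
\[
\lim_{\beta\to\infty}\ \lim_{t\to\infty}p(t)=\delta_{x^*},
\]
where $x^*$ is the nucleolus of the game and the outer limit is in the weak sense.
\end{theorem}

\subsection{Metastable States}
\label{sec:meta}

We now let time grow together with $\beta$. Let $\Omega_\beta(t)$ be the set of mean action profiles $m(t)$ that arise from all admissible initial conditions. It is the sharpest prediction available to an observer who does not know how the agents started.

\begin{theorem}
\label{th:main}
In a flat concave potential game, for every $\tau>0$,
\begin{equation}
\Omega_\beta(e^{\beta\tau})\to K(\tau)\quad\text{in the Hausdorff metric.}
\end{equation}
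Moreover, $\min_{z\in K(\tau)}\av{|x-z|}\to0$, uniformly over admissible initial conditions and over $t\ge e^{\beta\tau}$.
\end{theorem}

\begin{pf}
For $t\ge e^{\beta\tau}$, Theorem~\ref{th:fast} gives $\Gamma\le C\beta e^{-\beta\tau}$. Along any sequence of initial conditions and such times, every weak limit point of $p(t)$ is therefore some $\delta_z$ with $z\in K_0$. Lemma~\ref{lem:depth}(a) gives $\lambda(z)\ge\tau$. By compactness, this proves the second assertion and one half of the first.

For the other half, Equation~\ref{eq:diss} and the Cauchy--Schwarz inequality give
\begin{equation}
|m(t_2)-m(t_1)|\le C\int_{t_1}^{t_2}\beta s\,dt\le C\bigl[\beta\,(t_2-t_1)\,\Gamma(p(t_1))\bigr]^{1/2}.
\label{eq:slow}
\end{equation}
Let $\lambda(z)>\tau$, and start from the profile that Lemma~\ref{lem:depth}(b) provides for $z$. Then $m(e^{\beta\tau})\to z$ by Equation~\ref{eq:slow}. Such points are dense in $K(\tau)$. Indeed, if $\lambda(z)=\tau$, the strict monotonicity of the losses gives $\lambda(z+\epsilon(x^*-z))>\tau$ for $0<\epsilon\le1$. Since $K(\tau)$ is compact, the proof is complete.
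\end{pf}

Suppose that $K_0$ is not a point. Then all trajectories are close to the nucleolus from time $e^{\beta\tau_*}$ on, and this fails if $\tau_*$ is replaced by any smaller number. The lower bound was proved with specially prepared initial conditions. The next result shows that metastability holds for all trajectories: within a stage of the construction, the agents do not move until the shrinking boundary of $K(\tau)$ reaches them.

\begin{theorem}
\label{th:freeze}
In a flat concave potential game, let $\tau_k<\sigma<\tau<\tau_{k+1}$. Consider any admissible trajectories such that $m(e^{\beta\sigma})\to x$, where $\lambda(x)>\tau$. Then $m(t)\to x$ uniformly for $e^{\beta\sigma}\le t\le e^{\beta\tau}$.
\end{theorem}

The proof is in the Appendix. There, and in Section~\ref{sec:quad}, we need to know that the $Q$--functions have caught up with the rewards at late times. We have $\partial_t(r_i-Q_i)=\partial_tr_i-\alpha_i(r_i-Q_i)$, and the replicator equations give $|\partial_tr_i|\le C\beta s$. Integrate from $t/2$ to $t$, and use the Cauchy--Schwarz inequality and Equation~\ref{eq:rate}. The result is
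\begin{equation}
\sup_y|\varphi_i(y,t)|\le Ce^{-\alpha_it/2}+C\beta/\sqrt t .
\label{eq:late}
\end{equation}
Consequently, Equation~\ref{eq:laplace} holds for $p(t)$ whenever $m(t)\to x$ and $t\ge e^{\beta\sigma}$ for a fixed $\sigma>0$.

\section{Examples}
\label{sec:example}

\subsection{Quadratic Payoff}
\label{sec:quad}

Let $\Phi(x)=h\cdot x-\frac12x\cdot Hx$, where $H$ is positive semidefinite with positive diagonal. This game is flat. Here we can also say how the boundary pushes the agents. Define the inner product $(u,v)=\sum_iH_{ii}u_iv_i/\alpha_i$, with norm $\|\cdot\|$.

The gradient of $\Phi$ is constant on $K_0$. If $x_i$ is not constant on $K_0$, then $\partial_i\Phi=0$ there, and $\ell_i(z)=w_iH_{ii}z^2/2$. So $K(\rho^2)$ is cut out of $K_0$ by the linear inequalities
\[
|x_i-b|\ge\sqrt{2/(w_iH_{ii})}\,\min(\rho,\rho_e),\qquad e=(i,b)\in A_0,
\]
where $\rho_e^2=\tau_{k+1}$ for the last $k$ with $e\in A_k$. A nonempty polyhedron depends in a Lipschitz way on the right--hand sides of its inequalities~\cite{Hoffman}. Thus $\rho\mapsto K(\rho^2)$ is Lipschitz in the Hausdorff metric. For such a family of closed convex sets, Moreau's theorem~\cite{Moreau} gives, for each $x^0\in K_0$, a unique Lipschitz path $Y$ with $Y(0)=x^0$, $Y(\rho)\in K(\rho^2)$, and
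\begin{equation}
\bigl(Y'(\rho),\,Y(\rho)-z\bigr)\le0\quad\text{for almost every $\rho$ and all }z\in K(\rho^2).
\label{eq:sweep}
\end{equation}
This is the sweeping process. The point $Y$ rests until the walls reach it, and is then pushed along their normals.

\begin{theorem}
\label{th:sweep}
For a quadratic potential as above, let the agents start from an equilibrium $x^0\in K_0$, in the sense that $Q_i(\cdot,0)=\Phi(\cdot,x^0_{-i})$. Then $m(e^{\beta\tau})\to Y(\sqrt\tau)$ for every $\tau>0$.
\end{theorem}

\begin{pf}
At all times $Q_i$ and $r_i$ are quadratic with the same leading coefficient, so $\varphi_i$ is affine. For an admissible profile $q$, let $D(t)=\sum_i(T_i/\alpha_i)\KL(q_i\|p_i(t))$. If $\xi$ is the displacement from $p(t)$ to $q$, then $\int\varphi_iq_i=\av{\xi_i\varphi_i'}$. Equation~\ref{eq:transport} gives
\[
\frac{dD}{dt}=-\sum_i\int\varphi_iq_i\le F(q)-F(p(t))\le\Gamma(q).
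\]
Let $\lambda(z)>\sigma>0$, and take $q\to\delta_z$ from Lemma~\ref{lem:depth}(b). Then $D$ increases by at most $o(1)$ between any two times in $[0,e^{\beta\sigma}]$. If $p(t)$ satisfies Equation~\ref{eq:laplace} at a point $x$, then
\[
D(t)\to\sum_i\frac{\ell_i(z_i-x_i)}{w_i\alpha_i}=\frac12\|z-x\|^2 .
\]

Take any subsequence along which $m(e^{\beta\tau})$ converges. Fix $n$, and put $\delta=\sqrt\tau/n$ and $\rho_j=j\delta$. Along a further subsequence, $m(e^{\beta\rho_j^2})\to x^j\in K(\rho_j^2)$ for $1\le j\le n$. Equation~\ref{eq:laplace} holds at these times by Equation~\ref{eq:late}, and at $t=0$ by assumption. We conclude that
\[
\|x^{j+1}-z\|\le\|x^j-z\|,\qquad0\le j<n,
\]
whenever $\lambda(z)>\rho_{j+1}^2$. By density, this holds for all $z\in K(\rho_{j+1}^2)$. Choosing $z=Y(\rho_{j+1})$,
\[
\|x^{j+1}-Y(\rho_{j+1})\|^2\le\|x^j-Y(\rho_j)\|^2+2\int_{\rho_j}^{\rho_{j+1}}(Y',Y-x^j)\,d\rho .
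\]
On this interval, $x^j$ lies within $C\delta$ of $K(\rho^2)$. By Equation~\ref{eq:sweep}, the integral is at most $C\delta^2$. Summing over $j$ gives $\|x^n-Y(\sqrt\tau)\|^2\le C\tau/n$. The point $x^n$ is the chosen limit of $m(e^{\beta\tau})$, and $n$ is arbitrary.
\end{pf}

Consider the game of~\cite{Galstyan}, with $\Phi=-(x_1+x_2-2a)^2$, unit intervals, $w_i=1$, and $0<a\le1/2$. Here $K(\tau)$ is the part of the line $x_1+x_2=2a$ on which $\sqrt\tau\le x_1\le2a-\sqrt\tau$, and $\tau_*=a^2$. Starting from an equilibrium with $x_1^0<a$, we get
\begin{equation}
m_1(e^{\beta\tau})\to\min\bigl\{a,\ \max\{x_1^0,\sqrt\tau\}\bigr\}.
\end{equation}
So the metastable state at $x^0$ lasts for a time $e^{\beta(x_1^0)^2}$, to exponential order. The first agent then drifts as $\sqrt{T\ln t}$, and reaches the symmetric point at time $e^{\beta a^2}$.

\subsection{The Estate Division Game}

Agent $i$ has a claim $c_i$ on an estate $E$, where $0<E<\sum_ic_i$. Let $w_i=1$ and $\Phi(x)=-g(\sum_ix_i-E)$, where $g$ is convex and even, $g(0)=0$, and $g>0$ elsewhere. The agents need not have common interests. For example, the payoffs
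\[
f_i=x_i-2\max\Bigl\{0,\sum_jx_j-E\Bigr\}\qquad\text{and}\qquad f_i=x_i-\frac1{2E}\Bigl(\sum_jx_j\Bigr)^2
\]
have such potentials, with $g(z)=|z|$ and $g(z)=z^2/(2E)$. The game is flat, $K_0$ is the set of exact divisions, and the losses are $g(x_i)$ and $g(c_i-x_i)$. We claim that
\begin{equation}
x_i^*=\begin{cases}\min(c_i/2,\mu)&\text{if }E\le\frac12\sum_jc_j,\\[2pt]
c_i-\min(c_i/2,\mu)&\text{if }E\ge\frac12\sum_jc_j,\end{cases}
\label{eq:talmud}
\end{equation}
where $\mu$ is chosen so that the shares add up to $E$.

The substitution $x_i\mapsto c_i-x_i$ exchanges the two cases, so consider the first. Let $x^*$ be given by the formula, let $x$ be another division, and let $J$ be the set of agents whose shares differ. At $x^*$, the smallest loss of an agent in $J$ is $g(d)$, where $d=\min_{i\in J}x_i^*$. If $d=x_i^*=c_i/2$ for some $i\in J$, then one of the two losses of that agent is below $g(d)$ at $x$. Otherwise $x_i^*=\mu=d$ for all $i\in J$, and one of these agents gets less than $d$ at $x$. In both cases $x$ is lexicographically worse, which proves the claim.

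Equation~\ref{eq:talmud} is the Talmud rule of~\cite{AM}. For claims $(100,200,300)$ and estates $100$, $200$ and $300$, it gives $(33\frac13,33\frac13,33\frac13)$, $(50,75,75)$ and $(50,100,150)$. By Theorem~\ref{th:select}, these are the zero--temperature outcomes of learning, whatever the function $g$ and the learning rates.

\subsection{Coalition Games}

Let $V$ be any cooperative game with transferable utility on $n\ge2$ players. Its prenucleolus $\nu$ is the unique efficient allocation that lexicographically maximizes the increasingly ordered surpluses $x(S)-V(S)$ of the nonempty proper coalitions. Here $x(S)=\sum_{j\in S}x_j$. When the core is nonempty, $\nu$ is the nucleolus of~\cite{Schmeidler}.

Let each player choose his share $x_j$, and let one further agent for each such coalition announce its surplus $y_S$. All agents receive
\[
\Phi=-\Bigl(\sum_jx_j-V(\{1,\dots,n\})\Bigr)^2-\sum_S\bigl(x(S)-V(S)-y_S\bigr)^2 .
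\]
Give the intervals of the $y_S$ a common lower end, below all the surpluses at $\nu$. Place all other ends so far away that, at $\nu$, their losses exceed the $2^n-2$ losses at this lower end. Those $2^n-2$ losses are a common increasing function of the surpluses, so their ordered vector is lexicographically smaller at every other equilibrium. Including the remaining losses can only lower the first $2^n-2$ entries of the ordered vector, and at $\nu$ it does not change them. Hence learning selects $x=\nu$. Every prenucleolus is thus a zero--temperature outcome of $Q$--learning in a quadratic game.

\subsection{Minimum Effort Game}

Finally, let $f_i=\min_jx_j-\gamma x_i$ on the unit cube, with $0<\gamma<1$. The potential $\Phi=\min_jx_j-\gamma\sum_jx_j$ is concave but not smooth, and every common effort level is a Nash equilibrium. If $\gamma\ne1/N$, then $K_0$ is a corner of the cube, and Theorem~\ref{th:fast} shows that the agents are near it once $t\gg\beta\gg1$. If $\gamma=1/N$, then $K_0$ is the diagonal, and the game is flat. The losses at the common effort $z$ are $(1-1/N)z$ and $(1-z)/N$, so
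\[
x_i^*=\frac1N,\qquad\tau_*=\frac{N-1}{N^2}.
\]
These limits of the steady state agree with those of~\cite{AGH}. Our results add the time scales, which change from at most linear to exponential in $\beta$ at the critical cost.

\section{Conclusion}
\label{sec:discussion}

For flat concave potential games with actions in intervals, we have determined which equilibrium the replicator dynamics of $Q$--learning selects at low temperature, and how long the selection takes. The agents quickly bring the potential close to its maximum. They then settle their individual shares in a sequence of exponentially long stages, which are the stages in the construction of the nucleolus. This second phase is driven by actions that are almost never played. As a result, changing the end of an action interval can change the long--run outcome, even when that outcome is far from the end.

Several questions remain. Theorem~\ref{th:sweep} is proved only for quadratic potentials. We expect the same sweeping process for smooth potentials whose Hessian is nondegenerate across the equilibrium set. Multidimensional actions and games without a potential are not covered. Finally, the drift is exponentially weak, so sampling noise or a coarse grid of actions can overwhelm it. It would be useful to know how small the learning step and the grid spacing must be for a simulation to follow the polytopes $K(\tau)$.

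\section*{Appendix}

We prove Theorem~\ref{th:freeze}. A quantity is called {\em negligible} if it is $O(e^{-\kappa\beta})$ for some $\kappa>0$, uniformly over the profiles considered. The first two steps show that a profile of low free energy is nearly a translate of the steady state along $K_k$. The third step uses this in Lemma~\ref{lem:key}.

\medskip\noindent{\em Step 1: each strategy is nearly a translate.}
Let $p$ be admissible with $\Gamma(p)\le C\beta e^{-\beta\sigma}$, and let $\eta$ be the displacement from $p^*$ to $p$. Equation~\ref{eq:transport}, based at $p^*$, gives
\begin{equation}
\Gamma(p)=\sum_iT_i\int\psi(\eta_i')\,dp_i^*+\int B(y,\eta(y))\,dp^*(y).
\label{eq:reverse}
\end{equation}
Choose $\sigma'\in(\tau_k,\sigma)$, and let $I_i$ be the interval $\{y\in[0,c_i]:\ell_i(y-x_i^*)\le\sigma'\}$. The steady state satisfies Equation~\ref{eq:laplace} at $x^*$. So $p_i^*\ge e^{-\beta(\sigma'+o(1))}$ on $I_i$, and the mass outside $I_i$ is negligible. By Equation~\ref{eq:reverse}, $\int_{I_i}\psi(\eta_i')\,dy$ is negligible. Since $|z|\le C(\psi(z)+\sqrt{\psi(z)})$, so is $\int_{I_i}|\eta_i'|\,dy$. Thus, on $I_i$, the function $\eta_i$ differs negligibly from a constant $u_i$ with $|u_i|\le c_i$.

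Suppose that agent $i$ has an extreme action with $R_e(x^*)\le\tau_k$. Then $I_i$ contains an endpoint of $[0,c_i]$, where $\eta_i$ vanishes, and we take $u_i=0$. Let $W$ be the subspace of vectors that vanish in all these coordinates. We have $u\in W$.

\medskip\noindent{\em Step 2: the translation is nearly parallel to $K_k$.}
Let $O$ be the intersection of the interior of $X$ with an open ball around $x^*$, so small that $\sum_i\ell_i(y_i-x_i^*)\le\sigma'$ on $O$. Then $O\subset\prod_iI_i$, and the density of $p^*$ on $O$ is at least $e^{-\beta(\sigma'+o(1))}$. Take a smooth function $\chi\le1$ that is positive on $O$ and zero elsewhere, and put
\[
G(z)=\int\chi(y)B(y,z)\,dy .
\]
This function does not depend on $\beta$. It is smooth, convex, nonnegative and invariant under $L$, and $G(0)=0$. By Equation~\ref{eq:reverse}, Step 1 and the Lipschitz continuity of $B(y,\cdot)$, the value $G(u)$ is negligible.

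Suppose that the second derivative of $G$ at the origin vanishes in a direction $z\in W$. This derivative is the integral of $\chi$ against the nonnegative measure $-\partial_z^2\Phi$. So $\Phi$ is affine on all segments in $O$ that are parallel to $z$. If $z_i\ne0$, then both losses of agent $i$ at $x^*$ are positive, and so $0<x_i^*<c_i$. A short segment $\{x^*+\epsilon z:|\epsilon|\le\epsilon_0\}$ therefore lies in $X$, and it is a limit of parallel segments in $O$. On it, $\Phi$ is affine and maximal at the midpoint, hence constant. This shows that $z\in L$.

It follows that the Hessian of $G$ at the origin is positive definite on the orthogonal complement of $L\cap W$ in $W$. By convexity, $G(z)\ge\mathrm{dist}(z,L\cap W)^2/C$ on bounded subsets of $W$. So $u$ is at a negligible distance from its orthogonal projection on $L\cap W$, which we denote by $-v$.

A small step from $x^*$ along $v$ stays in $K_0$. It leaves unchanged all losses that are at most $\tau_k$, and keeps the others above $\tau_k$. It therefore stays in $K_k$. Hence $v_i=0$ unless the extreme actions of agent $i$ belong to $A_k$. Finally, the displacement $\xi$ from $p$ to $p^*$ satisfies $\xi_i(y+\eta_i(y))=-\eta_i(y)$. So $\av{(\xi_i-v_i)^2}=\int(\eta_i+v_i)^2dp_i^*$ is negligible.

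\medskip\noindent{\em Step 3: the trajectory is short.}
The hypotheses give $x\in K_k$ and $\lambda_k(x)>\tau$. Choose $\tau'>\tau$ and $\epsilon>0$ such that $R_e(x')>\tau'$ for all $e\in A_k$ and all $x'\in K_0$ with $|x'-x|\le\epsilon$. Follow the trajectory from time $e^{\beta\sigma}$ until time $e^{\beta\tau}$, or until $|m-x|$ reaches $\epsilon$ if that comes first.

During this period Steps 1 and 2 apply, by Theorem~\ref{th:fast}. Also, for large $\beta$, we have $p_i(b)\le e^{-\beta\tau'}$ for all $(i,b)\in A_k$. Otherwise, a subsequence along which $m$ converges would violate Equation~\ref{eq:laplace}, which holds by Equation~\ref{eq:late}. Lemma~\ref{lem:key} now gives
\[
\Gamma\le C_1\bigl(\beta e^{-\kappa\beta}s+\beta^2s^2+e^{-\beta\tau'}\bigr)
\]
for some constants $C_1,\kappa>0$.

As long as $\Gamma\ge2C_1e^{-\beta\tau'}$, this implies $1/s\le C\beta(e^{-\kappa\beta}\Gamma^{-1}+\Gamma^{-1/2})$. By Equation~\ref{eq:diss}, $|dm/dt|\le C|d\Gamma/dt|/s$. Since $\Gamma$ decreases, we can integrate with respect to it. The distance traveled in this regime is at most
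\[
C\beta\int_{2C_1e^{-\beta\tau'}}^{C\beta e^{-\beta\sigma}}\Bigl(\frac{e^{-\kappa\beta}}{\Gamma}+\frac1{\sqrt\Gamma}\Bigr)d\Gamma
\le C\beta^2e^{-\kappa\beta}+C\beta^{3/2}e^{-\beta\sigma/2}.
\]
Once $\Gamma\le2C_1e^{-\beta\tau'}$, Equation~\ref{eq:slow} bounds the remaining distance by $C\sqrt\beta\,e^{-\beta(\tau'-\tau)/2}$. Both bounds tend to zero. So for large $\beta$ the distance $|m-x|$ never reaches $\epsilon$, and $m(t)\to x$ uniformly on the whole period. \hfill$\square$

\end{document}
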